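# A Moment-Matching Approach to Learning Bayesian Networks with Unrestricted Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network on $n$ discrete variables with bounded in-degree can be learned to total variation error $\epsilon$ from about $n/\epsilon^2$ samples. When there are hidden confounders with unknown state spaces, existing guarantees are exponential in the size of the largest confounded component, which can be $n$ even in a sparse graph. This paper shows that the worst-case sample complexity over graphs of bounded degree is
$$\frac{n}{\epsilon^2}\cdot\Big(\frac n\epsilon\Big)^{\Theta(1/\log\log(n/\epsilon))},$$
with no restriction on the components or on the hidden state spaces. The main tool is a compression theorem: each hidden variable can be reduced to $(n/\epsilon)^{o(1)}$ states with little effect on any observational or interventional distribution. In contrast, the nested Markov model, which has the same equality constraints, can require $2^{\Omega(n)}$ samples. We also obtain nearly linear sample bounds for identifiable interventions on a single variable.

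*Keywords: Bayesian Networks, Unmeasured Confounding, Sample Complexity, Nested Markov Models, Distribution Learning.*

## 1 Introduction

Bayesian networks describe a high-dimensional distribution through local mechanisms, and this locality makes them learnable. If all $n$ variables are observed and each has boundedly many parents, then $\widetilde\Theta(n/\epsilon^2)$ samples are necessary and sufficient for total variation error $\epsilon$ (Canonne et al., 2020).

In causal applications, some common causes are unmeasured, and there is rarely a reason to believe that they take few values. Finite-sample theory for this setting assumes that every *district*, meaning a maximal set of variables connected through hidden confounders, is small (Acharya et al., 2018; Bhattacharyya et al., 2020, 2022). Its bounds are exponential in the district size.

Very simple systems violate this assumption. Suppose that an encouragement $Z_i$ is randomized in each period and a response $Y_i$ is recorded. If consecutive responses share an unmeasured shock, all responses lie in one district. The dimension of the model is then exponential in the number of periods (Evans, 2018), so counting parameters does not help. To our knowledge, it has remained open whether sparse networks with large districts can be learned from polynomially many samples.

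We answer this question and determine the rate. Our contributions are as follows.

**First**, we prove that hidden variables in a graph of bounded degree can be compressed to $(n/\epsilon)^{o(1)}$ states each. Earlier cardinality bounds are exact but exponential in the district size.

**Second**, we construct an estimator that uses $(n/\epsilon^2)^{1+o(1)}$ samples, even when the graph is unknown. A lower bound shows that the excess over $n/\epsilon^2$ is larger than any power of $\log(n/\epsilon)$. The two bounds determine the logarithm of this excess up to a constant factor.

**Finally**, we show that the gain comes from inequality constraints. In the example above, a model that keeps only the equality constraints requires exponentially many samples.

Section 2 reviews the literature and Section 3 sets up the problem. Sections 4 and 5 contain the compression and estimation results. Section 6 treats causal effects and growing degrees. All proofs are in the Supplementary Material.

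## 2 Related Works

### 2.1 Learning Bayesian Networks

Dasgupta (1997) bounded the sample complexity of networks with a known graph, allowing Boolean hidden nodes. Canonne et al. (2020) and Brustle et al. (2020) obtained nearly linear bounds for fully observed networks. These arguments count the entries of conditional probability tables, so they require bounded state spaces.

Acharya et al. (2018) allow arbitrary hidden state spaces and learn from experiments. Their goal is accuracy under every intervention, and their lower bounds concern that stronger goal. Bhattacharyya et al. (2020, 2022) learn identifiable interventional distributions from observations. These three papers give efficient algorithms when districts have bounded size.

### 2.2 Cardinality of Hidden Variables

Rosset et al. (2018) applied Carathéodory's theorem to one hidden variable at a time to show that finite state spaces suffice. Zhang et al. (2022) proved a counterpart for counterfactual distributions. Both bounds are exponential when a district is large.

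We use the same replacement scheme, but match only a few leading singular functions, as is done in positively weighted kernel quadrature (Hayakawa et al., 2022). The new ingredient is that each additional layer of the network makes the relevant singular values decay faster.

### 2.3 Nested Markov Models

The nested Markov model (Richardson et al., 2023) contains the hidden-variable model and has the same equality constraints and dimension (Evans, 2018). It underlies recent work on efficient estimation (Nabi et al., 2026; Wei, 2026). Becsi and Hoban (2026) relate it to networks whose mechanisms may take negative values. Those results concern a fixed graph. We show that the nested and hidden-variable models behave very differently as the graph grows.

## 3 Preliminaries

Let $G$ be a directed acyclic graph with observed vertices $V$, where $|V|=n$, and hidden vertices $L$. Each hidden vertex has no parents and at least one child. Every hidden-variable graph can be put in this form (Evans, 2016). Write $\mathrm{pa}(v)$ and $\mathrm{hp}(v)$ for the observed and hidden parents of $v$.

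Each observed variable takes values in $[k]=\{1,\dots,k\}$, with $k\ge2$. A *network* on $G$ consists of independent variables $U_\ell\sim\mu_\ell$ on arbitrary probability spaces, together with conditional distributions $K_v$, called *mechanisms*. Its observed law is
$$p(x)=\mathbb E\prod_{v\in V}K_v\big(x_v\mid x_{\mathrm{pa}(v)},U_{\mathrm{hp}(v)}\big).$$
Let $\mathcal M(G)$ be the set of these laws.

The *confounding graph* joins two observed vertices, called *siblings*, if they share a hidden parent. Its connected components are the districts. Let $b(t)$ be the largest number of vertices in a ball of radius $t$ in this graph. Our bounds are governed by
$$\beta_G(\lambda)=\inf_{t\in\{1,2,\dots\}}\Big\{b(t)+\frac{\lambda}{t}\Big\}.\tag{1}$$

We use the total variation distance $\mathrm{TV}$ and the Hellinger distance $h$, where $h^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$. They satisfy $h^2\le \mathrm{TV}\le\sqrt2\,h$.

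For a class $\mathcal P$, let $N^*(\mathcal P,\epsilon)$ be the least number of i.i.d. samples from which some estimator achieves $\mathrm{TV}(p,\widehat p)\le\epsilon$ with probability at least $2/3$, for every $p\in\mathcal P$. Throughout,
$$0<\epsilon\le 1/33,\qquad \lambda=\log(n/\epsilon).$$

## 4 Compression

This section shows that small hidden state spaces suffice for approximation. We need one condition on the graph.

**Assumption 1. (Bounded Degree)** Each observed vertex has at most $\Delta$ observed parents and at most $\Delta$ hidden parents. Each hidden vertex has at most $\Delta$ children.

A single district may contain every vertex. Some bound on the children of hidden vertices is necessary, since a common hidden parent of all variables can generate any distribution. Except in Section 6.2, the constant $C$ and all implied constants depend only on $k$ and $\Delta$.

Following Balke and Pearl (1994), represent each mechanism by a random *response function* $F_v:[k]^{\mathrm{pa}(v)}\to[k]$, so that $X_v=F_v(X_{\mathrm{pa}(v)})$. Given $U$, the $F_v$ are independent, and the law of $F_v$ depends only on $U_{\mathrm{hp}(v)}$. One such representation draws the entries of $F_v$ independently from $K_v$. The vector $F=(F_v)_v$ determines the outcome of every intervention.

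**Theorem 1. (Compression)** *Under Assumption 1, fix a network on $G$, a response-function representation and $\gamma\in(0,1)$. The laws $\mu_\ell$ can be replaced by probability measures with at most*
$$m=\big\lceil\exp\{C\beta_G(\log(n/\gamma))\}\big\rceil\tag{2}$$
*atoms each, so that the law of $F$ changes by at most $\gamma$ in total variation.*

**Remark 1.** The error bound applies simultaneously to all observational, interventional and counterfactual distributions. Since $b(t)\le\Delta^{2t}$, we always have $m\le(n/\gamma)^{O(1/\log\log(n/\gamma))}$.

**Remark 2.** Dependence on distant variables need not decay, because a network can enforce a parity across a whole district. However, this dependence has low approximate rank. Crossing $t$ layers of the confounding graph composes $t$ Hilbert–Schmidt operators, and the $r$th singular value of the composition is at most $r^{-t/2}$. The two terms in (1) account for enumerating the responses in these layers and for retaining enough singular directions.

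## 5 Estimation

We first describe the estimator, then show that its rate is optimal, and lastly compare it with what equality constraints can achieve.

### 5.1 The Proposed Estimator

We use the following selection result (Birgé, 2006; Baraud and Birgé, 2018). There is a universal constant $C_0\ge1$ such that every finite set $\mathcal C$ of distributions admits an estimator $\widehat p\in\mathcal C$ with the following property. Given $N$ i.i.d. samples from any $p$, with probability at least $1-\delta$,
$$h(p,\widehat p)\le C_0\Big\{\min_{p'\in\mathcal C}h(p,p')+\sqrt{\log(e|\mathcal C|/\delta)/N}\Big\}.\tag{3}$$

Let $\mathcal G$ be a family of candidate graphs satisfying Assumption 1. It may contain one graph or all such graphs. Put $\mathcal M(\mathcal G)=\bigcup_{G\in\mathcal G}\mathcal M(G)$ and $\beta_{\mathcal G}=\max_{G\in\mathcal G}\beta_G$.

Set $\gamma=\epsilon^2/(32C_0^2)$, define $m$ by (2) with $\beta_{\mathcal G}$, and let $R=\lceil n(\Delta m+k)/\gamma\rceil$. Our candidates are all networks on graphs in $\mathcal G$ whose hidden variables take values in $[m]$ and whose probabilities are multiples of $1/R$. The estimator applies (3) to their observed laws.

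**Theorem 2. (Upper Bound)** *Suppose that*
$$N\ge \epsilon^{-2}\big[n\lambda\exp\{C\beta_{\mathcal G}(\lambda)\}+C\log(1/\delta)\big].$$
*Then for every distribution $p$, with probability at least $1-\delta$,*
$$h(p,\widehat p)\le C_0\inf_{p'\in\mathcal M(\mathcal G)}h(p,p')+\epsilon/2 .$$
*In particular, $\mathrm{TV}(p,\widehat p)\le\epsilon$ on this event if $p\in\mathcal M(\mathcal G)$.*

**Remark 3.** The estimator returns a network in the model, tolerates misspecification and needs no positivity assumption.

### 5.2 Optimality

**Theorem 3. (Minimax Sample Complexity)** *Suppose that $C\le\lambda\le n$.*

*(a) If $\Delta\ge3$, then*
$$\max_G N^*(\mathcal M(G),\epsilon)=\frac n{\epsilon^2}\exp\Big\{\Theta\Big(\frac{\lambda}{\log\lambda}\Big)\Big\},$$
*where the maximum is over graphs satisfying Assumption 1. The same rate holds when the graph is unknown.*

*(b) Let $k\ge4$ and let $G$ satisfy Assumption 1. Suppose that its confounding graph is connected and that balls of equal radius have equal size. Then*
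$$N^*(\mathcal M(G),\epsilon)=\frac n{\epsilon^2}\exp\{\Theta(\beta_G(\lambda))\}.$$

**Remark 4.** The cost of hidden confounding is thus set by how fast the confounding graph grows.

| Confounding graph | Excess over $n/\epsilon^2$ |
|---|---|
| Cycle | $\exp\{\Theta(\sqrt\lambda)\}$ |
| Torus with equal sides, of fixed dimension $D$ | $\exp\{\Theta(\lambda^{D/(D+1)})\}$ |
| Worst case of bounded degree | $\exp\{\Theta(\lambda/\log\lambda)\}$ |

The condition $\lambda\le n$ excludes only exponentially small $\epsilon$. Some such condition is needed, because $O(k^n/\epsilon^2)$ samples always suffice.

**Remark 5.** Theorem 1 is also sharp on these graphs, up to the constant in its exponent. If $m$ states sufficed at accuracy $\gamma=\epsilon^2/(32C_0^2)$, the proof of Theorem 2 would give $N^*\le Cn\epsilon^{-2}m^\Delta(\lambda+\log m)$. Theorem 3 then forces $\log m$ to have the stated order.

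### 5.3 Comparison With Equality Constraints

Return to the example in the introduction. Let $G_{\rm ch}$ have $n=2s$ binary observed variables, edges $Z_i\to Y_i$ for $i\le s$, and one hidden parent for each pair $\{Y_i,Y_{i+1}\}$.

**Theorem 4. (Exponential Separation)** *Let $n\ge10$. Let $\mathcal P$ be either the nested Markov model of $G_{\rm ch}$, or the set of distributions satisfying every polynomial equation that holds on $\mathcal M(G_{\rm ch})$. Then*
$$N^*(\mathcal M(G_{\rm ch}),\epsilon)\le\frac n{\epsilon^2}e^{C\sqrt\lambda},\qquad N^*(\mathcal P,\epsilon)\ge\frac{2^{n/2}}{20000\,\epsilon^2}.$$

**Remark 6.** Our estimator is not computationally efficient, and there is a standard obstacle to making it so. In $G_{\rm ch}$, let $Z$ be uniform and $Y_i=U_{i-1}U_i(-1)^{c_iZ_i}$, with uniform hidden signs and $U_0=U_s=1$. Flip $Y_1$ with probability $1/4$. A sample is then a noisy parity example for $c$, padded with random bits. As in Kearns et al. (1994), a polynomial-time learner with an efficiently evaluable output would solve noisy parity.

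## 6 Extensions

### 6.1 Causal Effects from Observational Data

Let $G$ be known. Consider a treatment $a\in V$ whose district $S$ contains none of its children. This is the condition of Tian and Pearl (2002) for identifying its effect on all other variables, and it is the setting of Bhattacharyya et al. (2020).

Write $x=(z,y)$, where $z=x_a$, and define
$$A(z,y)=\mathbb E\prod_{v\in S}K_v,\qquad B(z,y)=\mathbb E\prod_{v\notin S}K_v .$$
Then $p=AB$. Since $z$ enters $A$ only through $K_a$, the law under the intervention $X_a=z_0$ is
$$p^{\rm do}(y)=B(z_0,y)\sum_zA(z,y).\tag{4}$$

**Assumption 2. (Overlap)** For some $\kappa\ge1$ and all $z,y$,
$$\sum_{z'}A(z',y)\le\kappa A(z_0,y),\qquad B(z_0,y)\le\kappa B(z,y).$$

For example, if $a$ has $c\ge1$ children and the mechanisms of $a$ and its children are bounded below by $\alpha$, we can take $\kappa=\alpha^{-c}$. This value does not depend on district sizes.

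**Theorem 5. (Interventional Distributions)** *Under Assumption 2, any network on $G$ with observed law $\widehat p$ and interventional law $\widehat p^{\,\rm do}$ satisfies*
$$h(p^{\rm do},\widehat p^{\,\rm do})\le\sqrt{8\kappa}\;h(p,\widehat p).$$
*Hence, under Assumptions 1 and 2, $p^{\rm do}$ can be learned to total variation error $\epsilon$ from $(\kappa n/\epsilon^2)^{1+o(1)}$ observational samples.*

### 6.2 Growing Degrees

We now drop Assumption 1 and consider *semi-Markovian* graphs. In these graphs each hidden vertex has exactly two children, and distinct hidden vertices have distinct pairs of children. Let $\mathrm{sib}(v)$ be the set of siblings of $v$, and put
$$w=\max_v|\mathrm{pa}(v)\cup\mathrm{sib}(v)|.$$

**Theorem 6. (Polynomial Learnability)** *There is a universal constant $C$ such that every semi-Markovian graph with $w\ge1$ satisfies*
$$N^*(\mathcal M(G),\epsilon)\le(k^wn/\epsilon)^C.$$
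*If $k^w\ge32$, it also satisfies $N^*(\mathcal M(G),\epsilon)\ge k^w/(20000\,\epsilon^2)$.*

**Remark 7.** A family of such graphs is therefore learnable from polynomially many samples if and only if $k^w$ is polynomial in $n$. A sibling plays the same role as a parent in this criterion, and district size plays none.

## 7 Future Work

We have shown that unrestricted hidden confounders of bounded degree increase the sample complexity of learning a Bayesian network by only a subpolynomial factor, and we have identified that factor up to a constant in its exponent.

Two questions remain. One is the leading constant in Theorem 3, where our bounds do not agree. The other is to find conditions that exclude the parity example in Remark 6 and permit efficient computation with large districts.

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

We use two classical results.

- **Horn's inequality** (Horn, 1950). For compact operators between Hilbert spaces, with singular values $\sigma_1\ge\sigma_2\ge\cdots$,
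$$\prod_{i\le r}\sigma_i(\Gamma\Gamma')\le\prod_{i\le r}\sigma_i(\Gamma)\sigma_i(\Gamma').$$
- **Carathéodory's theorem for integrals** (see Bayer and Teichmann, 2006). Given a probability measure and $d$ integrable real functions, some probability measure on at most $d+1$ points gives the same $d$ integrals.

Fix integers $t,r\ge1$ and a hidden vertex $\ell$. Steps 1–3 compress $U_\ell$, and Step 4 repeats the operation.

**Step 1. Decomposition into layers.** Let $S_0$ be the set of children of $\ell$. Let $S_j$ be the set of vertices at distance exactly $j$ from $S_0$ in the confounding graph. For $1\le j\le t+1$, let $W_j$ collect the hidden variables other than $U_\ell$ whose child closest to $S_0$ lies in $S_{j-1}$. These collections are disjoint and hence independent. An empty collection is treated as a constant.

The children of a hidden vertex are pairwise adjacent, so their distances from $S_0$ differ by at most one. Consequently:

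- vertices in $S_0$ have hidden parents among $(U_\ell,W_1)$;
- vertices in $S_j$, for $1\le j\le t$, have hidden parents among $(W_j,W_{j+1})$;
- the remaining vertices have no hidden parent among $(U_\ell,W_1,\dots,W_t)$.

Let $y=(y_0,\dots,y_t)$ be a value of $(F_{S_0},\dots,F_{S_t})$, and let $y_*$ be a value of the remaining response functions. After integrating out all other hidden variables,
$$\mathbb P(y,y_*)=\mathbb E\Big[g_0(y_0\mid U_\ell,W_1)\prod_{j=1}^tg_j(y_j\mid W_j,W_{j+1})\;g_*(y_*\mid W_{t+1})\Big].\tag{5}$$
Each $g$ is a conditional probability mass function that does not depend on $\mu_\ell$.

A response function has at most $q=k^{k^\Delta}$ values, and $|S_0\cup\dots\cup S_t|\le\Delta b(t)$. Thus $y$ has at most $Q=q^{\Delta b(t)}$ values.

**Step 2. Decay of singular values.** Fix $y$. Define $\Gamma_j:L^2(W_j)\to L^2(W_{j+1})$ by
$$(\Gamma_jf)(w)=\mathbb E\big[f(W_j)\,g_j(y_j\mid W_j,w)\big].$$
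Its kernel lies in $[0,1]$, and both underlying measures are probability measures. Its Hilbert–Schmidt norm is therefore at most one, that is, $\sum_i\sigma_i(\Gamma_j)^2\le1$. The AM–GM inequality gives $\prod_{i\le r}\sigma_i(\Gamma_j)\le r^{-r/2}$.

For $\Gamma^y=\Gamma_t\cdots\Gamma_1$, Horn's inequality now yields
$$\sigma_r(\Gamma^y)\le\Big\{\prod_{i\le r}\sigma_i(\Gamma^y)\Big\}^{1/r}\le r^{-t/2}.\tag{6}$$

**Step 3. Moment matching.** Let $e_{y,1},\dots,e_{y,r-1}\in L^2(W_1)$ be leading right singular vectors of $\Gamma^y$, taking fewer if its rank is smaller. Consider the bounded functions
$$u\mapsto\mathbb E\big[g_0(y_0\mid u,W_1)\,e_{y,i}(W_1)\big].$$
There are at most $(r-1)Q$ of them. Choose a probability measure $\mu'_\ell$ with at most $rQ$ atoms under which they have the same integrals as under $\mu_\ell$. Put
$$D_y(w)=\int g_0(y_0\mid u,w)\,(\mu_\ell-\mu_\ell')(du).$$
Then $|D_y|\le1$, and $D_y$ is orthogonal to every $e_{y,i}$. By (6), $\|\Gamma^yD_y\|_2\le r^{-t/2}$.

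Let $\mathbb P'$ be the law of $F$ after the replacement. Equation (5) gives
$$\mathbb P(y,y_*)-\mathbb P'(y,y_*)=\mathbb E\big[(\Gamma^yD_y)(W_{t+1})\,g_*(y_*\mid W_{t+1})\big].$$
Since $g_*$ is nonnegative and sums to one over $y_*$,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sum_y\|\Gamma^yD_y\|_1\le Q\,r^{-t/2}.\tag{7}$$

**Step 4. Compression of all hidden variables.** The result of Step 3 is again a network on $G$. We may therefore apply the argument to each hidden variable in turn, leaving earlier replacements unchanged.

There are at most $\Delta n$ hidden variables. With $r=\lceil(\Delta nQ/\gamma)^{2/t}\rceil$, the errors in (7) sum to at most $\gamma$. The number of atoms satisfies
$$\log(rQ)\le 3\Delta b(t)\log q+\frac2t\log\frac n\gamma+\log(2\Delta^2).$$
Choose $t$ to attain the infimum defining $\beta_G(\log(n/\gamma))$ within a factor of two. Since $\beta_G\ge1$, this proves (2). ∎

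## B Proof of Theorem 2

**Step 1. Approximation.** Take $p'\in\mathcal M(\mathcal G)$ and compress its network by Theorem 1. Round the hidden laws and the rows of the mechanisms to probability vectors whose entries are multiples of $1/R$. A vector of length $d$ moves by at most $d/R$ in total variation.

Couple the hidden variables of the unrounded and rounded networks, and then couple their observed variables in topological order. They disagree with probability at most $(\Delta nm+nk)/R\le\gamma$. Hence some candidate is within $2\gamma$ of $p'$ in total variation. Its Hellinger distance from $p'$ is at most $\sqrt{2\gamma}=\epsilon/(4C_0)$.

**Step 2. Counting.** Label the hidden vertices by elements of $[\Delta n]$. There are at most $\{(n+1)(\Delta n+1)\}^{\Delta n}$ graphs. Each candidate on a given graph is specified by at most $\Delta nm+nk(km)^\Delta$ entries, each with $R+1$ possible values. Thus
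$$\log|\mathcal C|\le Cn\,m^\Delta(\lambda+\log m).$$
We have $\log(n/\gamma)\le C\lambda$, and (1) gives $\beta_G(c\lambda)\le c\beta_G(\lambda)$ for $c\ge1$. It follows that $\log|\mathcal C|\le n\lambda\exp\{C\beta_{\mathcal G}(\lambda)\}$.

For the stated $N$, the square root in (3) is at most $\epsilon/(4C_0)$. Step 1 and the triangle inequality complete the proof. ∎

## C Proof of Theorem 3

We first show that a confounded tree can simulate a coin whose small bias depends arbitrarily on many observed bits. We then bound the cost of learning many such coins.

### C.1 Simulating a Coin With Many Parents

Passing random signs along a spanning tree is a familiar device in causal identification (Shpitser and Pearl, 2006), and Evans (2018) uses related perturbations to compute dimensions. We need a quantitative version that realizes a whole cube of distributions.

**Lemma 1.** *Let $T$ be a rooted tree with $s$ vertices and depth at most $t$. Each vertex $v$ has an independent uniform bit $Z_v$, and the endpoints of each edge share a hidden variable. For every $f:\{0,1\}^T\to[-2^{-st},2^{-st}]$, the vertices can generate signs $Y_v$, each using only $Z_v$, its hidden variables and private randomness, so that $(Z,Y)$ has law*
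$$p_f(z,y)=4^{-s}\Big\{1+f(z)\prod_{v\in T}y_v\Big\}.\tag{8}$$

*Proof.* Let $T_v$ be the subtree rooted at $v$. Put
$$D=\sum_v(|T_v|-1)=\sum_v\mathrm{depth}(v)\le st.$$
For each nonroot vertex $v$, store a table $\xi_v:\{0,1\}^{T_v}\to\{\pm1\}$ of independent uniform signs on the edge above $v$. At the root $\rho$, use the deterministic table $\xi_\rho=2^Df$, whose entries lie in $[-1,1]$.

Given $Z$ and the tables, generate the $Y_v$ independently with means
$$\psi_v=2^{1-|T_v|}\sum_{\substack{a\in\{0,1\}^{T_v}\\a_v=Z_v}}\xi_v(a)\prod_{c}\xi_c(a_{T_c}),$$
where $c$ ranges over the children of $v$ in $T$. This is an average of numbers in $[-1,1]$, so it is a valid mean.

For $I\subseteq T$, we have $\mathbb E[\prod_{v\in I}Y_v\mid Z]=\mathbb E[\prod_{v\in I}\psi_v\mid Z]$. If $I$ is neither empty nor all of $T$, some edge has exactly one endpoint in $I$. The product is linear in the table on that edge, so its expectation is zero.

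For $I=T$, expand the product, writing $a^v$ for the index chosen in $\psi_v$. Each random table appears twice. A term has nonzero expectation only if $a^c$ is the restriction of $a^v$ for every child $c$ of every $v$. Together with $a^v_v=Z_v$, this forces $a^\rho=Z$. The expectation is thus $2^{-D}\xi_\rho(Z)=f(Z)$.

These moments determine the conditional law of $Y$ and give (8). ∎

Under (8), the product $\prod_vY_v$ has conditional mean $f(Z)$. The nonroot signs are uniform and independent of $(Z,\prod_vY_v)$, so they affect neither total variation distances nor the information about $f$.

### C.2 Learning Many Coins

The next lemma is a version of the packing bound for fully observed networks (Canonne et al., 2020). We include a proof because the size of the biases matters.

**Lemma 2.** *Let $JM\ge32$ and $\tau=33\epsilon/\sqrt J$. For $\theta\in\{\pm1\}^{J\times M}$, let $P_\theta$ be the law of $J$ independent pairs $(Z^j,\Pi^j)$, where $Z^j$ is uniform on $[M]$ and the sign $\Pi^j$ has conditional mean $\tau\theta_j(Z^j)$. Then*
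$$N^*(\{P_\theta\},\epsilon)\ge \frac{JM}{20000\,\epsilon^2}.$$

*Proof.* **Step 1. Separation.** By the Gilbert–Varshamov bound, there is a set of at least $e^{JM/8}$ parameters with pairwise Hamming distance at least $JM/4$. Take distinct $\theta,\theta'$ in this set.

Given all $Z^j$, let $H$ count the indices with $\theta_j(Z^j)\ne\theta_j'(Z^j)$. Then $H\le J$ and $\mathbb EH\ge J/4$. If $H\ge1$, let $\Sigma$ be the sum of $\theta_j(Z^j)\Pi^j$ over these indices, and put $\omega=H^{-1/2}$. Under $P_\theta$,
$$\mathbb E[e^{i\omega\Sigma}\mid Z]=(\cos\omega+i\tau\sin\omega)^H.$$
The modulus is at least $(1-1/(2H))^H\ge1/2$.

On $[0,1]$ we have $x\le\tan x\le\pi x/2$ and $\arctan x\ge\pi x/4$. Since $\tau\sqrt H\le1$, the argument $H\arctan(\tau\tan\omega)$ lies between $\pi\tau\sqrt H/4$ and $\pi/2$. The conditional mean of $\sin(\omega\Sigma)$ is therefore at least $\tau\sqrt H/4$. Under $P_{\theta'}$ this mean is negated. Hence
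$$\mathrm{TV}(P_\theta,P_{\theta'})\ge\frac\tau4\,\mathbb E\sqrt H\ge\frac{\tau\,\mathbb EH}{4\sqrt J}\ge\frac{\tau\sqrt J}{16}>2\epsilon.$$

**Step 2. Information.** Draw $\theta$ uniformly from the packing. A successful estimator identifies it with probability at least $2/3$.

Each $P_\theta$ has Kullback–Leibler divergence at most $J\tau^2=1089\epsilon^2$ from the uniform law. Fano's inequality therefore gives
$$1089N\epsilon^2+\log2\ge JM/12.$$
For $JM\ge32$, this implies the claim. ∎

### C.3 Completing the Proof

Lemmas 1 and 2 have the following consequence. Suppose that a graph accommodates $J$ vertex-disjoint trees as in Lemma 1, each with $s\ge5$ vertices and depth at most $t$. Then
$$\frac{33\epsilon}{\sqrt J}\le2^{-st}\quad\Longrightarrow\quad N^*(\mathcal M(G),\epsilon)\ge\frac{J2^s}{20000\,\epsilon^2}.\tag{9}$$
A hidden variable used by several tree edges stores independent tables for them. Unused edges are ignored, and unused vertices are constant.

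We will also use
$$b(1)\le\Delta^2,\qquad b(t+t')\le b(t)b(t'),\qquad \epsilon/\sqrt n\le e^{-\lambda/2}.$$
Throughout, $\lambda$ exceeds a sufficiently large constant.

**Part (a).** Take $t=\lfloor\log\lambda/(4\log\Delta)\rfloor$ in (1). Then $b(t)\le\sqrt\lambda$, so $\beta_G(\lambda)\le C\lambda/\log\lambda$ for every $G$. Theorem 2 gives the upper bound, including for an unknown graph.

For the lower bound, let $s=\lfloor\lambda/(4\log\lambda)\rfloor$ and $J=\lfloor n/(2s)\rfloor\ge n/(4s)$. Take $J$ binary trees, each with $s$ vertices and depth $t\le\log_2\lambda$. Replace each tree vertex by two binary observed variables $Z_v\to Y_v$. For each tree edge, give the corresponding two $Y$ variables a hidden parent. Add isolated vertices to reach $n$. This graph satisfies Assumption 1 with $\Delta=3$.

We have $2^{st}\le\lambda^s\le e^{\lambda/4}$, while
$$33\epsilon/\sqrt J\le66\sqrt s\,e^{-\lambda/2}\le e^{-\lambda/4}.$$
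Thus (9) applies and gives
$$N^*\ge\frac{n2^s}{80000\,s\,\epsilon^2}\ge\frac n{\epsilon^2}\exp\Big(\frac\lambda{8\log\lambda}\Big).$$

**Part (b).** Write $\beta=\beta_G(\lambda)$. Connectivity gives $b(t)\ge\min(t,n)$, so $\beta\ge\sqrt\lambda$. The factor $\lambda$ in Theorem 2 is therefore absorbed by $e^{C\beta}$, which proves the upper bound.

For the lower bound, note that $\beta\le\Delta^2+\lambda\le2\lambda$. Put $s=\lfloor\beta/16\rfloor$ and $t_0=\lceil2\lambda/\beta\rceil$. By (1), $b(t_0)\ge\beta-\lambda/t_0\ge\beta/2$. Let $t\le t_0$ be the least radius with $b(t)\ge s$. Then
$$st\le\frac{2\lambda+\beta}{16}\le\frac\lambda4,\qquad b(t)\le b(1)b(t-1)\le\Delta^2s .$$

Choose a maximal set of vertices at pairwise distances greater than $2t$. The balls of radius $2t$ around them cover $V$, so their number satisfies
$$J\ge n/b(2t)\ge n/(\Delta^4s^2).$$
The balls of radius $t$ around them are disjoint, and each has $b(t)\ge s$ vertices. The first $s$ vertices of a breadth-first search in each ball form a tree of depth at most $t$. Since $k\ge4$, each variable $X_v$ can encode the pair $(Z_v,Y_v)$.

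Finally, $33\epsilon/\sqrt J\le33\Delta^2s\,e^{-\lambda/2}\le e^{-\lambda/4}\le2^{-st}$. By (9),
$$N^*\ge\frac{n2^s}{20000\,\Delta^4s^2\epsilon^2}\ge\frac n{\epsilon^2}e^{\beta/32}.\qquad∎$$

## D Proof of Theorem 4

In $G_{\rm ch}$ we have $b(t)\le2t+1$, so $\beta_{G_{\rm ch}}(\lambda)=O(\sqrt\lambda)$. Theorem 2 gives the first bound.

For the second, we show that $\mathcal P$ contains the law $p_f$ in (8) for every $f$ with values in $[-1,1]$.

**Polynomial equations.** By Lemma 1, $p_f\in\mathcal M(G_{\rm ch})$ for all $f$ in a neighborhood of zero. The map $f\mapsto p_f$ is affine. A polynomial that vanishes on $\mathcal M(G_{\rm ch})$ therefore vanishes at every $p_f$.

**The nested model.** We use its recursive definition (Evans, 2018, Definition 3.1). A kernel belongs to the model if it factorizes over districts into kernels in the corresponding nested models, and summing out any childless vertex gives a kernel in the nested model of the remaining graph.

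Uniform kernels satisfy this definition for every graph. The law $p_f$ factorizes into uniform kernels for the $Z_i$ and the kernel $2^{-s}\{1+f(z)\prod_iy_i\}$ for the district $\{Y_1,\dots,Y_s\}$. Summing out any $Y_i$, either from this kernel or from $p_f$, gives a uniform kernel. Hence $p_f$ belongs to the nested model.

In both cases, Lemma 2 with $J=1$ and $M=2^s$ completes the proof. ∎

## E Proof of Theorem 5

We use the cut-and-paste and Pythagorean properties of Hellinger distance (Bar-Yossef et al., 2004), and verify them in our setting.

Let $\widehat A,\widehat B$ be the factors of the second network. Define $B_0(z,y)=B(z_0,y)$, and define $\widehat B_0$ similarly. The set $S$ shares no hidden parent with its complement, so mechanisms and hidden laws on the two sets can be taken from different networks. We may also let the children of $a$ read $z_0$ in place of $X_a$. It follows that the product of either $A$ or $\widehat A$ with any of $B,\widehat B,B_0,\widehat B_0$ is a probability distribution.

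**Step 1. Separating the factors.** Put $\zeta=h(p,\widehat p)$. The AM–GM inequality gives
$$h^2(AB,\widehat AB)+h^2(A\widehat B,\widehat A\widehat B)=2-\sum\sqrt{A\widehat A}\,(B+\widehat B)\le2\zeta^2.$$
Hence $h^2(AB,\widehat AB)\le2\zeta^2$. By symmetry, $h^2(AB,A\widehat B)\le2\zeta^2$.

**Step 2. Changing the treatment.** Assumption 2 yields
$$h^2(AB_0,\widehat AB_0)=\tfrac12\sum B_0\big(\sqrt A-\sqrt{\widehat A}\big)^2\le\kappa\,h^2(AB,\widehat AB)\le2\kappa\zeta^2,$$
and
$$h^2(AB_0,A\widehat B_0)=\tfrac12\sum_y\Big\{\sum_zA(z,y)\Big\}\Big(\sqrt{B(z_0,y)}-\sqrt{\widehat B(z_0,y)}\Big)^2\le\kappa\,h^2(AB,A\widehat B)\le2\kappa\zeta^2.$$

**Step 3. Recombining.** The pairs $(AB_0,\widehat A\widehat B_0)$ and $(\widehat AB_0,A\widehat B_0)$ have the same pointwise product, and hence the same Hellinger distance. The triangle inequality through $AB_0$ bounds this distance by $2\sqrt{2\kappa}\,\zeta$.

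By (4), $p^{\rm do}$ and $\widehat p^{\,\rm do}$ are the $y$-marginals of the first pair. Marginalization cannot increase Hellinger distance, which proves the inequality. The sample bound follows from Theorem 2 with $\mathcal G=\{G\}$ and accuracy $\epsilon/(2\sqrt\kappa)$. ∎

## F Proof of Theorem 6

Let $\gamma=\epsilon^2/(32C_0^2)$. We repeatedly use the identity
$$\sum_{x_{V\setminus I}}\prod_{i\notin I}K_i=1,\tag{10}$$
which holds for every $I\subseteq V$ and all fixed $x_I$ and $U$.

**Step 1. Sampling hidden states.** Let $\ell$ have children $v,v'$. Replace $\mu_\ell$ by the empirical law $\mu'_\ell$ of $m$ independent draws. For fixed $x$ and fixed values of the other hidden variables,
$$\mathbb E\Big|\int K_vK_{v'}\,d(\mu_\ell-\mu'_\ell)\Big|\le m^{-1/2}.$$
The integral depends on at most $2w+2$ coordinates of $x$, including $x_v$ and $x_{v'}$. By (10), the product of the other mechanisms sums to at most one over the remaining coordinates. Some choice of the draws therefore changes the observed law by at most $k^{2w+2}/\sqrt m$ in total variation.

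There are at most $nw$ hidden variables. Taking $m=\lceil(nwk^{2w+2}/\gamma)^2\rceil$, we can successively make all of them uniform on $[m]$, at total cost at most $\gamma$.

**Step 2. Simplifying mechanisms.** We apply the weak regularity argument of Frieze and Kannan (1999), in the bounded form of Trevisan et al. (2009). Put $\eta=\gamma/(nk^{w+1})$. Fix $v$ and $x_{\mathrm{pa}(v)}$, and regard $K_v$ as a map $K$ from $[m]^{\mathrm{hp}(v)}$ to the probability simplex. Call a product of subsets of $[m]$ a *box*.

Start with the uniform kernel $\widetilde K$. Suppose that some symbol $j$ and box $\mathcal B$ satisfy
$$\big|\mathbb E[(K-\widetilde K)(j\mid U)\,\mathbf 1_{\mathcal B}(U)]\big|>\eta .\tag{11}$$
Add $\pm\eta\mathbf 1_{\mathcal B}$ to coordinate $j$ of $\widetilde K$, using the sign of this expectation, and project pointwise onto the simplex.

Each update reduces $\mathbb E\|K-\widetilde K\|_2^2$ by at least $\eta^2$. This quantity is initially at most one, so after at most $\eta^{-2}$ updates no pair satisfies (11). The result is determined by the sequence of symbols, boxes and signs. It therefore belongs to a fixed family of at most $(1+2k2^{wm})^{1/\eta^2}$ kernels. Do this for every value of $x_{\mathrm{pa}(v)}$.

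Now fix $x$ and all hidden variables that are not parents of $v$. Each sibling's mechanism depends on exactly one hidden parent of $v$. The product of these mechanisms is thus a product of univariate $[0,1]$-valued functions, which is an average of box indicators. Consequently,
$$\Big|\mathbb E_{U_{\mathrm{hp}(v)}}\Big[(K_v-\widetilde K_v)\prod_{i\in\mathrm{sib}(v)}K_i\Big]\Big|\le\eta.$$
Apply (10) with $I=\{v\}\cup\mathrm{sib}(v)$. Replacing $K_v$ changes the observed law by at most $\eta k^{w+1}=\gamma/n$. Each replacement leaves a valid network, so replacing all mechanisms in turn costs at most $\gamma$.

**Step 3. Selection.** We have constructed a $2\gamma$-cover $\mathcal C$ in total variation with
$$\log|\mathcal C|\le nk^w\eta^{-2}\log(1+2k2^{wm})\le(k^wn/\epsilon)^{O(1)}.$$
The upper bound follows from (3), as in Section B.

**Step 4. The lower bound.** Choose $v$ with $|I|=w$, where $I=\mathrm{pa}(v)\cup\mathrm{sib}(v)$. Let each hidden parent of $v$ be uniform on $[k]$, and let the corresponding sibling copy it. Generate all other observed variables except $X_v$ independently and uniformly.

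The mechanism of $v$ then has access to all of $X_I$. It can output a coin whose bias is an arbitrary function of $X_I$. Lemma 2 with $J=1$ and $M=k^w$ gives the lower bound. ∎
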